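# The Price of a Pilot: Tight Sampling Bounds for Few-Stage Approximation of Many Bounded Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

PilotDB obtains a priori error guarantees from one pilot query and one final query. It handles multiple aggregates with a union bound and leaves open how much a correlation-aware planner could save. We answer this question for queries that sample one table with replacement and compute $m$ linear aggregates with per-block values in $[0,1]$, under additive error and 95% confidence. We compare an algorithm's expected number of blocks with that of the best valid algorithm for the same table, allowing it a sufficiently large constant multiple of that algorithm's error $\varepsilon$. For every fixed number $p$ of pilots, large $m$, and $\varepsilon\le(\log m)^{-1/4}$, the optimal competitive ratio is

$$\Theta\left(\sqrt{\log m}\,\Big(\frac{\log m}{\log\log m}\Big)^{\frac1{4(2^p-1)}}\right).$$

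With one pilot, this is $(\log m)^{3/4}/(\log\log m)^{1/4}$. The lower bound covers all planners and estimators. The upper bound returns plain sample means, but its planner is not computationally efficient.

## 1 Introduction

An approximate query processing (AQP) system must choose a sample size before it knows the data. PilotDB [1] does so with the two-stage algorithm TAQA, in which a small pilot query determines the sampling plan of the final query. Its guarantee holds jointly over all aggregates and groups, and it obtains this by splitting the failure probability evenly. Zhu et al. observe that the split is conservative. They propose analyzing correlations between aggregates as the way to reach the minimum necessary sampling rates [1, §5.2].

For one bounded aggregate, a single pilot does reach the minimum, up to a constant [4]. For $m$ aggregates, the even split can lose a factor $\log m$, for example when all aggregates are copies of one fair coin. In the other direction, the classical gap between learning and testing a distribution [5] forces a loss of $\sqrt{\log m}$ when there is one aggregate for each subset of the domain. We know of no better published lower bound for algorithms with few stages.

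We show that the truth lies strictly between these bounds and depends on the number of pilots (Table 1). Correlations do help, but no analysis of a single pilot brings the cost within a constant of the minimum.

**Table 1.** Optimal competitive ratios for one sampled table, bounded block values, small additive error, and constant slack in the error (Theorem 2.1).

| Pilots | Optimal ratio, up to constants |
|---|---|
| 1 (the TAQA workflow) | $(\log m)^{3/4}/(\log\log m)^{1/4}$ |
| 2 | $(\log m)^{7/12}/(\log\log m)^{1/12}$ |
| 3 | $(\log m)^{15/28}/(\log\log m)^{1/28}$ |

**Decoy tables.** We construct one expensive table and a sequence of cheap tables that imitate it on increasingly large samples. A competitive algorithm must keep each query small in case it is facing the current decoy. It then runs out of stages before it has read enough of the expensive table.

**Short lists.** Our planner measures how much the worst short list of aggregates fluctuates on the pilot sample. Small fluctuation certifies a sufficient final sample size. Large fluctuation certifies that *every* valid algorithm is expensive on this table, which justifies a larger next pilot.

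Our contributions are:

1. A lower bound for every algorithm with a fixed number of pilots (§3).
2. A table-by-table lower bound that can be estimated from a pilot (§4.1).
3. A planner that matches the first bound, including its $\log\log m$ factor (§4.3).

## 2 Overview

We first describe the difficulties (§2.1). We then define the algorithms (§2.2), the queries (§2.3), and the guarantee (§2.4).

### 2.1 Background and Challenges

**Algorithmic challenges.** On an all-zero table, $O(1/\varepsilon)$ blocks suffice. An algorithm with ratio $o(\log m)$ can therefore spend only $o(\log m/\varepsilon)$ blocks on its first pilot. That is too few to learn all the relevant correlations.

**Statistical challenges.** The aggregates that look difficult are selected by looking at the pilot. A lower bound for a fixed set of aggregates does not apply to such a data-dependent selection.

### 2.2 Workflow

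An algorithm reads independent uniformly random blocks, which models block sampling from a very large table. It may be randomized, and its computation is unrestricted.

A *sequential* algorithm may stop after any block. A *$p$-pilot* algorithm reads $p+1$ batches and chooses each batch size from the earlier batches. Batches may be empty, and falling back to the exact query counts as an infinite batch. The TAQA workflow has $p=1$.

### 2.3 Supported Queries

We consider linear aggregates, such as `SUM` and `COUNT`, with one sampled table. Filters, grouping, and joins with unsampled tables are allowed. Each block contributes a vector in $[0,1]^m$, with one coordinate, or *column*, per output value. A block may contribute to any number of columns.

A *table* is a finitely supported distribution $P$ of such vectors. The query answer is its mean $\mu(P)$.

### 2.4 Error Specifications and Semantics

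An algorithm is *$\varepsilon$-valid* if, on every table $P$, its output satisfies
$$\Pr[\|\hat\mu-\mu(P)\|_\infty\le\varepsilon]\ge0.95.$$
When block values lie in $[1/2,1]$, this agrees with the joint relative error of [1] up to a factor of two.

The *cost* of an algorithm on $P$ is the expected number of blocks it reads. Let $\mathrm{opt}_\varepsilon(P)$ be the infimum of this cost over all $\varepsilon$-valid sequential algorithms. These may be tailored to $P$ but must be valid everywhere.

Let $D$ be the least power of two that is at least $\max(128,\log 2m)$. Define
$$T=\frac D{\log D},\qquad \gamma=\frac1{4(2^p-1)},\qquad \rho=\sqrt D\,T^\gamma .$$

**Theorem 2.1.** *There is a universal constant $K_0$ such that the following hold for every fixed $p\ge1$.*

*(a) Let $K\ge1$, let $m$ be sufficiently large in terms of $p$ and $K$, and let $\varepsilon\le(\log m)^{-1/4}$. Every $K\varepsilon$-valid $p$-pilot algorithm has cost at least $c_{p,K}\,\rho\cdot\mathrm{opt}_\varepsilon(P)$ on some table $P$, where $c_{p,K}>0$.*

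*(b) For all $m$ and $\varepsilon\le1/10$, some $K_0\varepsilon$-valid $p$-pilot algorithm has cost at most $C_p\,\rho\cdot\mathrm{opt}_\varepsilon(P)$ on every table $P$.*

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. Both proofs use the identity
$$\frac1{2-2^{1-p}}=\frac12+2\gamma. \tag{1}$$

## 3 Decoy Tables

In this section, $K$, $m$, and $\varepsilon$ are as in Theorem 2.1(a).

**Intuition.** The expensive table has a small fraction of active blocks. On them, some columns behave like independent fair coins, and many more are sparse. A pilot that sees only $t$ active blocks cannot rule out that every column is nonzero on at most $t$ distinct vectors. Such a table can be certified with $O(\sqrt t/\varepsilon)$ blocks by looking for repetitions.

**Formal description.** Fix $x$ with $6K\le x\le(\log m)^{1/4}$, and put
$$\alpha=x\varepsilon\le1,\qquad M=D^3,\qquad \beta=\frac1{2M},\qquad \omega=m^{-1/2}.$$

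To form the random *hard table* $P^*$, mark each column as dense independently with probability $\omega$. A block is *active* with probability $\alpha$ and is zero otherwise. An active block has independent Bernoulli entries, with mean $1/2$ in dense columns and $\beta$ in the others. Averaged over the marks, $r$ active blocks all have a one in a given column with probability
$$\varphi_r=(1-\omega)\beta^r+\omega2^{-r}.$$

**Lemma 3.1.** *There is a universal $c_1>0$ such that, for every integer $2\le t\le c_1T$, some random set $S\subseteq[M]$ satisfies $|S|\le t$ and $\Pr[S\supseteq A]=\varphi_{|A|}$ whenever $|A|\le t$.*

To form the random *decoy* $P_t$, draw independent copies $S_1,\dots,S_m$ of $S$. Define *atoms* $v_1,\dots,v_M$ by $v_{aj}=\mathbf 1[a\in S_j]$. A block is a uniformly random atom with probability $\alpha$ and is zero otherwise. The decoy is *proper* if its atoms are distinct and nonzero.

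**Lemma 3.2.** *There are universal $C_2,c_2>0$ such that the following hold as $m\to\infty$.*

*(a) Averaged over the random tables, the laws of $n$ draws from $P^*$ and from $P_t$ are within total variation $\alpha n/t+t^2/M$.*

*(b) The decoy is proper with probability $1-o(1)$. Every proper decoy has $\mathrm{opt}_\varepsilon\le C_2\sqrt t/\varepsilon$. The all-zero table has $\mathrm{opt}_\varepsilon\le C_2/\varepsilon$.*

*(c) On the random table $P^*$, a $K\varepsilon$-valid algorithm stops within $c_2xD/(K^2\varepsilon)$ blocks with probability at most $0.1+o(1)$.*

Suppose an algorithm with ratio $\rho$ has seen $t$ active blocks. By (a) and (b), its next query sees only about $\rho x\sqrt t$ of them. Iterating this bound and comparing with (c) gives Theorem 2.1(a). The proofs are in Appendices A.2 and A.3.

## 4 Sample Planning via Short Lists

Fix a table $P$ and $\varepsilon\le1/10$, and write $k=\mathrm{opt}_\varepsilon(P)$.

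### 4.1 The Pilot Statistic

For $I\ge1$ and $y_1,\dots,y_n\in[-1,1]^m$, define
$$R_I(y_1,\dots,y_n)=\max_{J\subseteq[m],\ 1\le|J|\le e^I}\ \mathbb E_\sigma\max_{j\in J}\Big|\sum_{i}\sigma_iy_{ij}\Big|,$$
where the $\sigma_i$ are independent uniform signs. The list $J$ may depend on the data but not on the signs.

Let each $Y_i$ be the difference of two fresh blocks. Put
$$G_I(n)=\mathbb E\,R_I(Y_1,\dots,Y_n),\qquad W(n)=G_D(n)=\mathbb E\Big\|\sum_{i\le n}Y_i\Big\|_\infty .$$
The function $W$ is nondecreasing and subadditive. By Jensen's inequality, the mean of $N$ blocks has expected error at most $W(N)/N$.

The next lemma is our main technical tool.

**Lemma 4.1 (Necessity).** *We have $k\gtrsim1/\varepsilon$. Moreover, there is a universal $C_1\ge1$ such that*
$$n\ge C_1k\sqrt I\quad\Longrightarrow\quad G_I(n)\le C_1\varepsilon n .$$

**Lemma 4.2 (Sufficiency).** *If $128\le I\le D$ and $N\ge200nD/I$, then $W(N)/N\lesssim(G_I(n)+1)/n$.*

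Thus, if $G_I(n)$ crosses a constant multiple of $\varepsilon n$ at level $I$, then about $n/\sqrt I$ blocks are necessary and about $nD/I$ are sufficient.

### 4.2 Large Fluctuations

When $W(n)$ is large, we extrapolate through a Gaussian comparison instead. Let $g$ be a centered Gaussian vector with the covariance of $Y_1$, and let $\Gamma=\mathbb E\|g\|_\infty$.

**Lemma 4.3.** *For every $n$, we have $W(n)\lesssim\Gamma\sqrt n+\log2m$ and $\Gamma\sqrt n\lesssim W(n)+\log2m$.*

**Lemma 4.4.** *Write $\Phi(w,n)=(w^2+wD)/(\varepsilon^2n)$.*

*(a) If $w\ge\max(W(n),\varepsilon n)$ and $N\ge\Phi(w,n)$, then $W(N)/N\lesssim\varepsilon$.*

*(b) For every $0<\eta\le1$ there is $C_\eta$ such that, if $W(n)>\max(C_1\varepsilon n,C_\eta T)$, then $\Phi(W(n),n)\le C_\eta D^{1/2+\eta}k$.*

### 4.3 The Planner

**Procedure 1.** Set $n_1=\lceil A_p\rho/\varepsilon\rceil$, where $A_p$ is a sufficiently large constant. For $i=1,\dots,p$:

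1. Read $2n_i$ fresh blocks and form $n_i$ differences.
2. For each level $I\in\{128,256,\dots,D\}$, compute $R_I$. The level *passes* if $R_I\le3C_1\varepsilon n_i$.
3. Let $I_i$ be the largest passing level, and set $N_i=200n_iD/I_i$. If no level passes, set $I_i=64$ and $N_i=\infty$.
4. If $I_i=D$, go directly to the final query with $N=N_i$. Otherwise, set $\kappa_i=n_i/\sqrt{I_i}$ and $n_{i+1}=\max(n_1,\lceil\rho\kappa_i\rceil)$.

If the loop completes, use the last pilot to set $\widetilde W=2R_D+2\varepsilon n_p$, and let
$$N=\big\lceil\min\{N_1,\dots,N_p,\Phi(\widetilde W,n_p)\}\big\rceil .$$
The final query returns the mean of $N$ fresh blocks.

Procedure 1 satisfies Theorem 2.1(b). We prove this and the four lemmas in Appendices A.4–A.7.

## 5 Related Work

**Pilot sampling.** Two-stage estimation goes back to Stein [2]. Dagum et al. [3] give an instance-optimal algorithm for one bounded mean with relative error.

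The closest work is by Narayanan et al. [4], who study instance optimality for block sampling. They show that one pilot suffices for one bounded mean with additive error. For histograms at constant confidence, they obtain a ratio of $O(\log\varepsilon^{-1}\log\log\varepsilon^{-1})$. Their bounds need no slack in the error. Ours concern arbitrary bounded vectors and determine the effect of the number of stages. Exponents involving $2^{-p}$ also arise in batched bandits [13].

**Testing and Rademacher complexity.** Gollakota et al. [6] and Bun et al. [7] show, for testable learning and identity testing respectively, that large Rademacher complexity at sample size $n$ forces $\Omega(\sqrt n)$ samples. For Boolean columns, Lemma 4.1 with $I=n\log3$ gives a bound of this form. It improves that bound to $\Omega(n/\sqrt I)$ whenever a data-dependent list of $e^I$ columns already fluctuates enough.

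**Techniques.** Our proofs adapt several known ideas:

- The decoys use moment matching, as in support-size lower bounds [8], and collision testing [9].
- Conditioning on a sample and charging only for information about random signs follows Steinke and Zakynthinou [17].
- Step 2 of Appendix A.4 is a weighted form of the planted second-moment calculation of Mossel et al. [11].
- Step 3 adapts the conditioning argument behind information-theoretic de Finetti theorems [10].
- Lemma 4.3 uses the soft-maximum comparison method familiar from Gaussian approximation [12].

## 6 Conclusion

For bounded linear aggregates over one sampled table, with small additive error and constant slack, we determined the optimal competitive ratio for every fixed number of pilots. Within the TAQA workflow, correlation analysis can lower the exponent of $\log m$ from $1$ to $3/4$ and no further. A second pilot lowers it to $7/12$.

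These results are asymptotic, and we make no claim about practical speedups. Efficient planning and queries that sample several tables remain open.

## A Proofs of Theoretical Statements

### A.1 Standard Tools

**(T1) Self-bounding functions** [14, Chs. 3 and 6]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\operatorname{Var}Z\le\mathbb EZ$ and
$$\Pr[|Z-\mathbb EZ|\ge t]\le2\exp\big(-t^2/(2\mathbb EZ+2t/3)\big).$$

This applies to $Z=R_I$, with $Z_i$ obtained by deleting the $i$-th vector. Jensen's inequality and the triangle inequality give $0\le Z-Z_i\le1$. Reusing the optimal list and maximizers of $Z$ in each $Z_i$ gives the sum condition. In particular,
$$\Pr\big[|R_I-\mathbb ER_I|>\tfrac12\mathbb ER_I+u\big]\le2e^{-u/5}. \tag{2}$$

**(T2) Khinchin–Kahane** [15]. In any normed space, $\mathbb E\|\sum\sigma_iv_i\|^2\le2(\mathbb E\|\sum\sigma_iv_i\|)^2$. Taking singleton lists gives $\max_j\sum_iy_{ij}^2\le2R_I^2$.

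**(T3) Paley–Zygmund.** If $\mathbb EZ>0$, then $\Pr[Z\ge\mathbb EZ/2]\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.

**(T4) Sudakov** [14, Ch. 13]. If $q$ coordinates of a centered Gaussian vector are pairwise at $L^2$ distance at least $r$, their expected maximum is $\gtrsim r\sqrt{\log q}$.

**(T5) Counting processes** (from the likelihood formula in [16, Ch. VI]). Consider a counting process with finitely many types and intensity vector $\lambda_u$ with respect to its own history. Its relative entropy from the Poisson process of constant intensity $\lambda$ is $\int\mathbb E\,d(\lambda_u\|\lambda)\,du$, where
$$d(a\|b)=\sum_e\big(a_e\log(a_e/b_e)-a_e+b_e\big).$$

### A.2 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Choose $c_1$ so that $\omega\le\beta^t/2$ for $t\le c_1T$. Then, for $r<t$,
$$\varphi_{r+1}\le2(1-\omega)\beta^{r+1}\le\varphi_r/M .$$
Give each set $A$ of size $r\le t$ the weight
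$$q(A)=\sum_{A'\supseteq A,\ |A'|\le t}(-1)^{|A'\setminus A|}\varphi_{|A'|}=\sum_{i=0}^{t-r}(-1)^i\binom{M-r}{i}\varphi_{r+i}.$$
The terms do not increase in absolute value, so $q(A)\ge0$. Möbius inversion gives $\sum_{A\supseteq A_0}q(A)=\varphi_{|A_0|}$ for $|A_0|\le t$. Taking $A_0=\emptyset$ shows that the weights sum to one. ∎

*Proof of Lemma 3.2(a).* Use the same activity indicators in both experiments. Except with probability $\alpha n/t+t^2/M$, at most $t$ draws are active and the decoy draws use distinct atom indices. Condition on such indicators and indices. In both experiments, the columns of the sampled matrix are then independent. The law of each column is determined by $\varphi_0,\dots,\varphi_t$, so the two matrices have the same law. ∎

*Proof of Lemma 3.2(b).* An ordered pair of atoms shows the pattern $(1,0)$ in each column with probability $\varphi_1-\varphi_2\ge\beta/4$. So the decoy is improper with probability at most $M^2e^{-m\beta/4}=o(1)$.

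Fix a proper decoy. A *trial* reads $\lceil C\sqrt t/\varepsilon\rceil$ blocks. It *succeeds* if every block is zero or an atom, and no atom repeats. On the decoy, a trial fails with probability $O(tx^2/M)=o(1)$.

Now suppose a table $Q$ has $\mu_j(Q)>\varepsilon$. The vectors with a positive $j$-th entry have $Q$-mass above $\varepsilon$, and at most $t$ of them are atoms. For large $C$, at least $C\sqrt t/2$ draws are such vectors with probability at least $0.995$. By Maclaurin's inequality, $r$ independent, identically distributed draws are distinct members of a given set of at most $t$ points with probability at most $e^{-r(r-1)/(2t)}$. Hence a trial on $Q$ succeeds with probability at most $0.01$.

Repeat trials, and output zero as soon as successes outnumber failures. If $\lceil C'D/\varepsilon^2\rceil$ blocks have been read first, output their mean instead. When zero is an incorrect answer, the gambler's ruin formula shows that it is output with probability at most $1/99$. By Hoeffding's inequality, the mean is incorrect with probability at most $0.01$. So this algorithm is $\varepsilon$-valid.

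On the decoy, it uses at most two trials in expectation. For the all-zero table, use the same algorithm with no atoms and $t=1$. ∎

*Proof of Lemma 3.2(c).* With probability $1-o(1)$, there are at least $m^{1/4}$ dense columns. Fix such a table. For each dense column $j$, let $Q_j$ raise its Bernoulli mean by $\Delta=3K/x\le1/2$. This changes $\mu_j$ by $3K\varepsilon$.

Reveal the activity indicators, which can only increase total variation. The centered single-draw likelihood ratios of the $Q_j$ are then orthogonal, each with second moment $4\alpha\Delta^2$. So the uniform mixture of the $Q_j^{\otimes N}$ has $\chi^2$-divergence at most
$$m^{-1/4}(1+4\alpha\Delta^2)^N$$
from $(P^*)^{\otimes N}$. This is $o(1)$ for $N\le\log m/(32\alpha\Delta^2)\asymp xD/(K^2\varepsilon)$.

Consider the event that the algorithm stops within $N$ blocks with output within $K\varepsilon$ of $\mu(P^*)$. It has probability at most $0.05$ under each $Q_j$, and hence at most $0.05+o(1)$ under $P^*$. An incorrect output under $P^*$ has probability at most $0.05$. Adding the two bounds proves the claim. ∎

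### A.3 Proof of Theorem 2.1(a)

Suppose the cost is at most $c_0\rho\cdot\mathrm{opt}_\varepsilon(P)$ on every table, where $c_0$ is a small constant to be chosen. Put
$$b=10(p+1),\qquad z=(c_1T)^{1/2+2\gamma},\qquad x=\frac z{2b^2C_2c_0\rho}.$$
Then $x$ is a constant multiple of $T^\gamma/\sqrt{\log D}$. For large $m$, it therefore lies in the range required in §3.

Define $t_0=1$ and
$$B_i=bC_2c_0\rho\sqrt{t_{i-1}}/\varepsilon,\qquad t_i=\lceil b\alpha B_i\rceil\le z\sqrt{t_{i-1}}.$$
By induction and (1), we have $2\le t_i\le z^{2-2^{1-i}}\le c_1T$ for $1\le i\le p$.

Let $L_i$ be the total size of the first $i$ batches. The law of $L_1$ does not depend on the table. Markov's inequality on the all-zero table gives $\Pr[L_1>B_1]\le1/b$.

For $1\le i\le p$, the event $\{L_i\le B_i,\ L_{i+1}>B_{i+1}\}$ is determined by the algorithm's coins and the first $\lfloor B_i\rfloor$ draws. On the random decoy $P_{t_i}$, it has probability at most $1/b+o(1)$, by Lemma 3.2(b) and Markov's inequality. By Lemma 3.2(a), it has probability at most $3/b$ on the random hard table.

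Hence $L_{p+1}\le B_{p+1}$ on $P^*$ with probability at least $0.7$. Lemma 3.2(c) now forces $B_{p+1}>c_2xD/(K^2\varepsilon)$. Substituting for $B_{p+1}$ and $x$ gives
$$c_0^2\rho^2\gtrsim zD/\sqrt T\asymp DT^{2\gamma}=\rho^2,$$
with constants depending only on $p$ and $K$. This is a contradiction for small $c_0$. ∎

### A.4 Proof of Lemma 4.1

We turn a valid algorithm into a test. We then build four random measures that the test cannot tell from a multiple of $P$, and whose signed sum captures the fluctuation of the best list.

**Step 0: the test.** Take an $\varepsilon$-valid algorithm of cost at most $2k$ on $P$ (or of arbitrarily small cost, if $k=0$). Accept if it stops within $8k$ blocks with output within $\varepsilon$ of $\mu(P)$. This test accepts $P$ with probability at least $0.7$. It accepts any $Q$ with $\|\mu(Q)-\mu(P)\|_\infty>2\varepsilon$ with probability at most $0.05$.

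One such table is $Q=(1-5\varepsilon)P+5\varepsilon\delta_v$ for a suitable $v\in\{0,1\}^m$. Thus $0.7(1-5\varepsilon)^{8k}\le0.05$, which proves $k\gtrsim1/\varepsilon$.

Majority voting gives a test on $k'\asymp k$ blocks with both errors at most $0.0005$. We may take $k'$ larger than any given constant. Put $\theta=k'/n$. Choosing $C_1$ large makes $\theta\sqrt I$ smaller than any given constant.

Let $\Omega$ be the support of $P$, and let $f(v)=v-\mu(P)$. For a signed measure $\xi$ on $\Omega$, write $\|\xi\|=\|\int f\,d\xi\|_\infty$. For $\xi\ge0$, let $\mathrm{Poi}(\xi)$ denote a Poisson sample with intensity $\xi$.

Given a Poisson sample, reject unless its size lies in $[k',4k']$. Otherwise, run the test on $k'$ of its points in random order. This accepts $\mathrm{Poi}(2\theta nP)$ with probability at least $0.999$.

If $\|\xi\|>16\varepsilon n$, then either $\xi$ has mass above $8n$, or its normalization has mean more than $2\varepsilon$ from $\mu(P)$. In both cases, $\mathrm{Poi}(\theta\xi)$ is rejected with probability at least $0.999$. We conclude:

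> **(★)** If $\xi\ge0$ is random and the unconditional law of $\mathrm{Poi}(\theta\xi)$ is within total variation $0.008$ of $\mathrm{Poi}(2\theta nP)$, then $\Pr[\|\xi\|>16\varepsilon n]\le0.01$.

**Step 1: weights and streams.** Let $U=(U_i)$ be a $\mathrm{Poi}(3nP)$ sample, and put $R=R_I((f(U_i))_i)$. Choose an optimal list. Given signs $\sigma$, let $L$ be a signed column of this list that maximizes $\sum_i\sigma_if_L(U_i)$. Define
$$h=\tfrac12\,\mathbb E[\sigma\mid U,L].$$

If $v=\mathbb E[\sigma\mid E]$ for an event $E$, Jensen's inequality gives
$$e^{|v|^2}\le\mathbb E[e^{\langle v,\sigma\rangle}\mid E]\le e^{|v|^2/2}/\Pr[E],$$
where $|\cdot|$ is the Euclidean norm. Given $U$, the label $L$ takes at most $2e^I\le e^{2I}$ values. Therefore $\mathbb Ee^{2|h|^2}\le e^{2I}$, and so
$$\mathbb Ee^{|h|^2}\le e^I,\qquad \mathbb E|h|^2\le I. \tag{3}$$

Give each point an independent uniform time $u_i\in[0,1]$ and an independent uniform role in $\{0,+,-\}$. Using independent coins, record three streams:

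- A point of role $0$ enters stream $0$, marked with a random sign of mean $h_i$.
- A point of role $\pm$ enters stream $\pm$ with probability $h_i^\pm=\max(\pm h_i,0)$.
- Each of the streams $+$ and $-$ also receives independent, unlabeled $\mathrm{Poi}(nP)$ noise at uniform times.

The *reference process* consists of three independent Poisson streams of intensity $nP$, with uniform marks in stream $0$.

**Step 2: the streams have relative entropy at most $2I$ from the reference.** Times are independent and uniform under both laws, so only counts matter. First ignore the marks. Stream $0$ then has exactly its reference law, and we condition on it.

The points of roles $\pm$ still form a Poisson sample $\Pi$ on $\Omega\times\{\pm\}$, whose intensity we call $\lambda$. Let $\Pi_0\subseteq\Pi$ be the retained points, and let $r_i\le|h_i|$ be their retention probabilities. We observe $\Pi_0$ plus independent $\mathrm{Poi}(\lambda)$ noise.

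Use multi-index notation, with $(c)_a$ denoting a falling factorial. For a fixed count vector $c$, the likelihood ratio of $c+\mathrm{Poi}(\lambda)$ at $\Xi$ is $(\Xi)_c/\lambda^c$. For $\Xi\sim\mathrm{Poi}(\lambda)$, the product formula for falling factorials gives
$$\mathbb E\,\frac{(\Xi)_c(\Xi)_{c'}}{\lambda^{c+c'}}=\sum_a\frac{(c)_a(c')_a}{a!\,\lambda^a}.$$
Hence the observation satisfies
$$1+\chi^2=\sum_a\frac{(\mathbb E(\Pi_0)_a)^2}{a!\,\lambda^a}.$$

Now $\mathbb E(\Pi_0)_a=\mathbb E\sum\prod r_i$, where the sum runs over the $(\Pi)_a$ ordered tuples of distinct points with type counts $a$. Since $\mathbb E(\Pi)_a=\lambda^a$, Cauchy–Schwarz gives
$$(\mathbb E(\Pi_0)_a)^2\le\lambda^a\,\mathbb E\sum\prod r_i^2.$$
Summing over $a$ yields $1+\chi^2\le\mathbb E\prod_i(1+r_i^2)\le\mathbb Ee^{|h|^2}$, conditionally on stream $0$.

Relative entropy is at most $\log(1+\chi^2)$. Averaging over stream $0$ and using (3), the unmarked streams contribute at most $I$. A sign of mean $h_i$ has relative entropy at most $h_i^2$ from a uniform sign. By convexity, the marks add at most $\mathbb E|h|^2\le I$.

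**Step 3: some time window is nearly Poisson.** Let $\mathcal F_u$ be the history of the streams up to time $u$. Given the counts, times are independent and uniform. The intensity is therefore
$$\lambda_u=\frac{\mathbb E[\text{counts after time }u\mid\mathcal F_u]}{1-u},$$
which is a martingale on $[0,1)$.

Let $\Psi(u)=\mathbb E\,d(\lambda_u\|\lambda^{\rm ref})$, where $\lambda^{\rm ref}$ is the reference intensity. The martingale property gives
$$\mathbb E\,d(\lambda_u\|\lambda_s)=\Psi(u)-\Psi(s)\qquad(s\le u).$$
So $\Psi$ is nondecreasing. By (T5) and Step 2, $\int_0^1\Psi\le2I$, and hence $\Psi(1/2)\le4I$.

The interval $[0,1/2]$ contains at least $1/(4\theta)$ disjoint windows of length $\theta$. Fix a deterministic window $(s,s+\theta]$ on which $\Psi$ increases by at most $16\theta I$. By (T5), the law of the counts in this window given $\mathcal F_s$ has expected relative entropy at most $16\theta^2I$ from $\mathrm{Poi}(\theta\lambda_s)$.

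Write $\approx$ for total variation distance $O(\theta\sqrt I)$. Pinsker's inequality gives
$$(\mathcal F_s,\ \text{window counts})\approx(\mathcal F_s,\ \mathrm{Poi}(\theta\lambda_s)). \tag{4}$$

To identify $\lambda_s$, define
$$\nu^\pm=\frac1{3(1-s)}\sum_{u_i>s}h_i^\pm\delta_{U_i},\qquad \bar\nu^\pm=\mathbb E[\nu^\pm\mid\mathcal F_s],$$
$$B^\pm=\mathbb E\Big[\frac1{3(1-s)}\sum_{u_i>s}\frac{1\pm h_i}2\,\delta_{U_i}\ \Big|\ \mathcal F_s\Big],\qquad B=B^++B^-.$$
The roles and coins of points after time $s$ have not yet been used. So at time $s$, stream $\pm$ has intensity $nP+\bar\nu^\pm$, and mark $\pm$ of stream $0$ has intensity $B^\pm$. The definitions also give
$$\bar\nu^\pm\le B,\qquad \bar\nu^+-\bar\nu^-=B^+-B^-. \tag{5}$$

**Step 4: four measures pass the test.** Define the nonnegative measures
$$\xi_\pm=nP+\nu^\pm+(B-\bar\nu^\pm),\qquad \xi'_\pm=\tfrac32nP+B^\pm .$$

Consider $\xi_\pm$ first. Condition on $U$, $h$, $\mathcal F_s$, and the set $\{i:u_i>s\}$. The window of stream $\pm$ consists of $\mathrm{Poi}(\theta nP)$ noise and of each remaining point independently with probability $\theta h_i^\pm/(3(1-s))$. Replacing these Bernoulli variables by Poisson variables costs at most $\theta^2|h|^2$ in total variation. Thus
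$$\begin{aligned}\mathrm{Poi}(\theta\xi_\pm)&\approx\text{window of stream }\pm\ +\ \mathrm{Poi}(\theta(B-\bar\nu^\pm))\\&\approx\mathrm{Poi}(\theta(nP+B))\\&\approx\mathrm{Poi}(\theta nP)+\text{unmarked window of stream }0 .\end{aligned}$$
The second and third lines use (4) and the fact that $B$ and $\bar\nu^\pm$ are $\mathcal F_s$-measurable. The last line has exactly the law $\mathrm{Poi}(2\theta nP)$.

For $\xi'_\pm$, we show that the marks in the window are nearly uniform. Condition on $U$ and on the set $A$ of role-$0$ points in the window. The marks then satisfy
$$1+\chi^2=\mathbb E\prod_{i\in A}(1+h_ih_i'),$$
where $h'$ is an independent copy of $h$ given $U$. Each point lies in $A$ independently with probability $\theta/3$. The average of this expression is therefore at most
$$\mathbb Ee^{\theta\langle h,h'\rangle/3}\le\mathbb Ee^{\theta\langle\sigma,h'\rangle/6}\le\mathbb Ee^{\theta^2|h'|^2/72}\le e^{\theta^2I}.$$
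The first inequality is Jensen's, and the last uses (3). Together with (4), this gives $\mathrm{Poi}(\theta B^\pm)\approx\mathrm{Poi}(\theta nP/2)$. Hence $\mathrm{Poi}(\theta\xi'_\pm)\approx\mathrm{Poi}(2\theta nP)$.

So (★) applies to all four measures. By (5),
$$\nu^+-\nu^-=\xi_+-\xi_-+\xi'_+-\xi'_-,$$
and therefore
$$\Pr\big[\|\nu^+-\nu^-\|>64\varepsilon n\big]\le0.04. \tag{6}$$

**Step 5: conclusion.** Let $Z=\int f_L\,d(\nu^+-\nu^-)$, so that $Z\le\|\nu^+-\nu^-\|$. Averaging over the times gives
$$\mathbb E[Z\mid U,L]=\tfrac16\,\mathbb E\Big[\sum_i\sigma_if_L(U_i)\ \Big|\ U,L\Big],\qquad \operatorname{Var}(Z\mid U,L)\le\tfrac1{36}\sum_if_L(U_i)^2.$$
The variance bound uses $s\le1/2$ and $|h_i|\le1/2$. Thus $\mathbb E[Z\mid U]=R/6$, and (T2) gives $\mathbb E[Z^2\mid U]\le R^2/9$. By (T3), $\Pr[Z\ge R/12\mid U]\ge1/16$.

Let $G'$ be the expectation of $R_I$ on $n$ independent centered blocks. The triangle inequality gives $G_I(n)\le2G'$. If $G'\le100$, we are done, since $\varepsilon n\gtrsim1$.

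Otherwise, $R\ge G'/2$ with probability at least $0.9$. Indeed, $U$ has at least $n$ points with probability at least $0.99$, adding points cannot decrease $R_I$, and (T1) applies to the first $n$ points. Hence
$$\Pr[Z\ge G'/24]\ge0.9/16>0.04.$$
Comparing with (6) gives $G'\le1536\,\varepsilon n$. ∎

### A.5 Proof of Lemma 4.2

Write $G=G_I(n)$ and $a=nW(N)/N$. We may assume $a\ge G+1$, and we show that $a\lesssim G$.

Let $L$ be the signed column that maximizes $\sum_{i\le N}Y_{iL}$, with fixed tie-breaking. Put $S=\sum_{i\le n}Y_{iL}$. Given the multiset of all $N$ vectors, $S$ is the sum of a sample without replacement. So $\mathbb ES=a$, and by (T1) and (T2),
$$\mathbb ES^2\le\frac{n^2}{N^2}\,\mathbb E\Big\|\sum_{i\le N}Y_i\Big\|_\infty^2+\mathbb E\sum_{i\le n}Y_{iL}^2\le2(a^2+a)+2(G^2+G)\le6a^2.$$
By (T3), $\Pr[S\ge a/2]\ge1/24$.

The sample contains at least $100D/I$ independent groups of $n$ vectors. They have equal mutual information with $L$, and these values sum to at most the entropy of $L$, which is at most $D$. So the mutual information between $L$ and $(Y_1,\dots,Y_n)$ is at most $I/100$.

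Let $\pi$ be the law of $L$. Let $A$ be the set of signed columns whose sum over the first $n$ vectors is at least $a/2$. The event $\{L\in A,\ \pi(A)\le e^{-I}\}$ would have probability at most $e^{-I}$ if $L$ were independent of those vectors. By data processing, its actual probability is at most
$$\frac{I/100+\log2}{I}<\frac1{50}.$$
Thus $\pi(A)>e^{-I}$ with probability at least $1/24-1/50$.

On that event, a list of $\lfloor e^I\rfloor$ fresh independent draws from $\pi$ meets $A$ with probability at least $1/2$. Some fixed list $J$ therefore satisfies $\mathbb E\max_{j\in J}|\sum_{i\le n}Y_{ij}|\gtrsim a$. Since the $Y_i$ are symmetric, the left side is at most $G$. ∎

### A.6 Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* Index vectors by the $2m$ signed columns, and write $Y=Y_1$. Define
$$F(z)=\log\sum_je^{z_j},\qquad \pi_j(z)=e^{z_j-F(z)},\qquad H(z)=\sum_{j,l}\pi_j(z)\pi_l(z)\,\mathbb E(Y_j-Y_l)^2,$$
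where $Y_j$ now denotes a coordinate of $Y$. The Hessian of $F$ satisfies $v^\top\nabla^2F\,v=\frac12\sum_{j,l}\pi_j\pi_l(v_j-v_l)^2$.

We claim that, uniformly in $z$ and $0<a\le1$,
$$\mathbb EF(z+aY)-F(z)\asymp a^2H(z)\asymp\mathbb EF(z+ag)-F(z). \tag{7}$$

A shift of sup-norm at most one changes each $\pi_j$ by a factor in $[e^{-2},e^2]$. Since $\mathbb EY=0$, Taylor's formula gives the first comparison.

For the second, let $t\le1$ and $u=\sqrt t\,g$. Gaussian integration by parts gives $\frac d{dt}\mathbb EF(z+u)=\frac14\mathbb EH(z+u)$. Also,
$$\frac{\pi_j(z+u)\pi_l(z+u)}{\pi_j(z)\pi_l(z)}=\exp\Big(u_j+u_l-2\log\sum_i\pi_i(z)e^{u_i}\Big).$$
By Jensen's inequality, the expectation of this ratio is at least $e^{-1}$. It is at most $\mathbb E\exp(u_j+u_l-2\sum_i\pi_i(z)u_i)\le e^8$. Integrating over $t\in[0,a^2]$ proves (7).

For a small universal $a$ and all $z$, it follows that
$$\mathbb EF(z+aY)\le\mathbb EF(z+g),\qquad \mathbb EF(z+ag)\le\mathbb EF(z+Y).$$
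Replace the $n$ summands one at a time, and use $\|z\|_\infty\le F(z)\le\|z\|_\infty+\log2m$. ∎

*Proof of Lemma 4.4(a).* Let $q=\lceil D/w\rceil\ge(w+D)/(2w)$. Subadditivity gives $W(qn)\le w+D$. By Lemma 4.3,
$$\Gamma^2\lesssim\frac{(w+D)^2}{qn}\lesssim\varepsilon^2\Phi(w,n).$$
Since $w\ge\varepsilon n$, we also have $N\ge D/\varepsilon$. Hence $W(N)/N\lesssim\Gamma/\sqrt N+D/N\lesssim\varepsilon$. ∎

*Proof of Lemma 4.4(b).* Let $N_0=\lceil C_1k\sqrt D\rceil$. Lemma 4.1 shows that $n<N_0$, so $T\le W(n)\le W(N_0)\le C_1\varepsilon N_0$. Thus $D\lesssim\varepsilon N_0\log D$, and Lemma 4.3 at size $N_0$ gives
$$\Gamma^2\lesssim\varepsilon^2k\sqrt D\log^2D. \tag{8}$$

We claim that $n\Gamma^2>T^2D^{-\eta/2}$. Suppose not. By (T4), there are at most $e^T$ *center* columns such that every column of $Y$ is within $L^2$ distance $r=C\Gamma/\sqrt T$ of a center. Lemma 4.3, applied to the centers alone, bounds their contribution to $W(n)$ by $O(\Gamma\sqrt n+T)=O(T)$.

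Each residual is centered, is bounded by $2$ in absolute value, and has variance at most $r^2$. Its log moment generating function at $\pm\tau$ is therefore at most $r^2e^{2\tau}$ for $\tau>0$. So the residuals contribute at most
$$\frac{D+nr^2e^{2\tau}}\tau .$$
For $\tau=(\eta/4)\log D$, this is $O(T/\eta)$. For large $C_\eta$, these bounds contradict $W(n)>C_\eta T$, which proves the claim.

By Lemma 4.3 and the claim,
$$W(n)^2+W(n)D\lesssim n\Gamma^2+D^2\lesssim n\Gamma^2D^{\eta/2}\log^2D .$$
Divide by $\varepsilon^2n$, apply (8), and absorb the logarithms into $C_\eta D^{\eta/2}$. ∎

### A.7 Proof of Theorem 2.1(b)

Call a run *good* if every computed statistic satisfies
$$|R_I-G_I(n_i)|\le G_I(n_i)/2+\varepsilon n_i .$$
Since $\varepsilon n_i\ge A_p\sqrt D$, inequality (2) bounds the probability of a bad run by $2pDe^{-A_p\sqrt D/5}$. Choose $A_p$ so that this is at most $0.01D^{-2p-4}$.

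In a good run, a passing level has $G_I(n_i)\le8C_1\varepsilon n_i$, and a failing level has $G_I(n_i)>C_1\varepsilon n_i$.

**Validity.** In a good run, Lemma 4.2 applies to every finite $N_i$, and Lemma 4.4(a) applies to $\widetilde W$. So $W(N)/N\le C\varepsilon$ for a universal $C$. By Markov's inequality, the final error then exceeds $25C\varepsilon$ with probability at most $0.04$. Adding the probability of a bad run proves validity with $K_0=25C$.

From here on, hidden constants may depend on $p$.

**Pilot cost in a good run.** Lemma 4.1 gives $n_1\lesssim\rho k$. If $I_i<D$, then level $2I_i$ fails, and the same lemma gives $\kappa_i\lesssim k$. So every pilot has size $O(\rho k)$. If some $I_i=D$, the final query also has this size.

**Final cost in a good run.** Suppose the loop completes. Then level $D$ fails in the last pilot, so $W(n_p)>C_1\varepsilon n_p$ and $\widetilde W\asymp W(n_p)$.

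Take $\eta=\gamma/2$. If $W(n_p)>C_\eta T$, Lemma 4.4(b) gives $N\lesssim D^{1/2+\gamma/2}k\lesssim\rho k$. Otherwise,
$$N\lesssim\frac{DT}{\varepsilon^2n_p}. \tag{9}$$

In this case, put
$$x=\varepsilon N/D,\qquad y=\rho x,\qquad t_i=x\varepsilon n_i .$$
By (9), $t_p\lesssim T$. Since $\varepsilon^2n_pn_1\ge\rho^2\ge T$, inequality (9) also gives $N/D\lesssim n_1$.

We claim that $\kappa_i^2\gtrsim n_iN/D$ for every $i$. If $N_i$ is finite, this follows from $N\lesssim n_iD/I_i$. If not, it follows from $I_i=64$ and $n_i\ge n_1\gtrsim N/D$.

Equivalently, $\varepsilon\kappa_i\gtrsim\sqrt{t_i}$. The choice of pilot sizes then gives
$$t_1\ge y,\qquad t_{i+1}\gtrsim y\sqrt{t_i}.$$
So $t_p\gtrsim y^{2-2^{1-p}}$, and (1) yields $y\lesssim t_p^{1/2+2\gamma}$. Therefore
$$\frac Nk\lesssim\frac N{\kappa_p}\lesssim\frac{Dy}{\rho\sqrt{t_p}}\lesssim\frac{D\,t_p^{2\gamma}}\rho\lesssim\frac{DT^{2\gamma}}\rho=\rho .$$

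**Bad runs.** In every run, $n_i\le D^{i-1}n_1\lesssim D^pk$. Lemmas 4.1 and 4.3 at size $\lceil C_1kD\rceil$ give $\Gamma^2\lesssim\varepsilon^2kD$.

Given $n_p$, inequality (2) bounds the $L^4$ norm of $\widetilde W$ by $O(W(n_p)+\varepsilon n_p)$. By Lemma 4.3, the conditional $L^2$ norm of $\Phi(\widetilde W,n_p)$ is then
$$O\Big(\frac{\Gamma^2}{\varepsilon^2}+\frac{D^2}{\varepsilon^2n_p}+n_p\Big)=O(D^{p+2}k).$$
So the total number of blocks has $L^2$ norm $O(D^{p+2}k)$. By Cauchy–Schwarz, bad runs contribute $O(k)$ to its expectation. The cost of Procedure 1 is therefore $O(\rho k)$. ∎
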